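# Speed-robust stabilization by regular linear controllers is equivalent to stabilization by ODE controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an ODE coupled to a PDE, which is modeled as a regular linear system with finitely many inputs and outputs and may have infinitely many unstable modes. We ask when one linear time-invariant output feedback controller stabilizes the coupled system exponentially under all small perturbations $A\to A+\delta A$ of the state operator of the PDE. We prove that a regular controller with this property exists if and only if the unperturbed system can be stabilized by a finite-dimensional controller. The best decay rates in the two problems are also equal. The reason is that, for Baire-generic $\delta$, the closed-loop growth bound is at least the essential growth bound obtained from the feedthrough matrix of the controller alone. For a class of 1D hyperbolic systems this gives an explicit solvability test. For a PDE without ODE part we also characterize solvability by well-posed controllers which need not be regular. In particular, no well-posed linear time-invariant controller exponentially stabilizes an undamped string, actuated at one end and observed at the other, for an interval of wave speeds.

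## 1. Introduction

Consider a plant which contains a PDE with state operator $A$. Suppose that the speed of the PDE is known only approximately, so that the true state operator is $A+\delta A$ with $\delta$ small. This perturbation is unbounded, and an observer built from the nominal PDE is out of phase with the plant at high frequencies. In this paper we determine when some output feedback controller nevertheless stabilizes the plant for all small $\delta$.

Natarajan [15, Theorem 3.7] constructed such a controller, using a Sylvester equation, for an ODE driven by an exponentially stable regular linear system. He proposed coupled PDE-ODE systems as the next problem. At the nominal speed, stability of the PDE is not needed. Observer-based controllers exist for large classes of unstable systems [8], [21], including wave and Schrödinger equations with non-collocated measurements [9], [12].

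Much less is known about their robustness to speed errors. Bastin, Coron and Hayat [3] showed for two coupled transport equations that a natural dynamic controller fails under arbitrarily small speed errors, and that adding diffusion to the plant restores robustness; see also [4]. Robustness of filtered controllers for hyperbolic systems is studied in [1], [14]. The closest general results are the Hale–Silkowski criterion for difference equations [10, Section 9.6] and the limits that it places on delayed feedback [11]. There the plant and the controller are delay equations whose delays vary independently. Small delays in the loop are a different perturbation. They destabilize even the static boundary damping of a string [6], [13], which is unaffected by a change of time scale. To our knowledge, no necessary and sufficient condition for speed-robust stabilizability by arbitrary regular controllers was available.

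To explain our approach, consider a string with transfer function $e^{-s}/(1-e^{-2s})$. The controller $-e^{-s}$ brings it to rest in finite time. At speed $\theta=1+\delta$ the characteristic function is
$$1-\mu^2+\mu\mu',\qquad \mu=e^{-s/\theta},\quad \mu'=e^{-s}.$$
For irrational $\theta$, the Hale–Silkowski criterion lets us treat $\mu$ and $\mu'$ as independent points of the closed unit disc. Taking $\mu'=0$ replaces the controller by its feedthrough, which is zero and does not stabilize the string. Hence the loop is not exponentially stable.

This argument uses almost periodicity, which general transfer functions lack. We show that the frequency variables of the plant and the controller can still be separated, by a distance proportional to the frequency. This suffices to reach the region where a regular controller is close to its feedthrough. The main tool is Lemma 3.2, which is proved by induction over scales.

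It follows that, for generic $\theta$, the dynamics of a regular controller cannot improve on the essential growth bound given by its feedthrough (Theorem 3.5). From this we obtain our main result, Theorem 4.2. For a coupled PDE-ODE system with finitely many inputs and outputs, it states that

> a regular controller which is stabilizing for all small $\delta$ exists if and only if a finite-dimensional controller which is stabilizing for $\delta=0$ exists.

The theorem also identifies the best decay rate. Theorem 3.6 treats controllers which are not regular, Corollary 4.4 treats hyperbolic systems, and Section 5 contains examples.

*Notation*: We write $\mathbb C^+_\omega=\{s\in\mathbb C\mid \operatorname{Re}s>\omega\}$ and $\mathbb C^+=\mathbb C^+_0$. If $A$ generates a strongly continuous semigroup $\mathbb T$, its essential growth bound is $\omega_{\rm ess}(A)=\lim_{t\to\infty}t^{-1}\log\|\mathbb T_t\|_{\rm ess}$, where $\|\cdot\|_{\rm ess}$ is the distance to the compact operators. A subset of $(0,\infty)$ is *meagre* if it is a countable union of nowhere dense sets. Its complement is then dense.

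## 2. Regular linear systems

All systems below are linear, time-invariant and well-posed, with a Hilbert state space and finite-dimensional input and output spaces. The plant and the controller are both real or both complex.

The transfer function $\mathbf G$ of a system is bounded on $\mathbb C^+_\omega$ whenever $\omega$ exceeds the growth bound of its semigroup. The system is a *regular linear system* (RLS) if $\mathbf G(s)$ has a limit $D$, the feedthrough, as $s\to+\infty$. The convergence then holds in every sector $|\arg s|\le\vartheta<\pi/2$. An RLS with generating operators $(A,B,C,D)$ is described by $\dot z=Az+Bv$, $r=C_\Lambda z+Dv$, where $C_\Lambda$ is the $\Lambda$-extension of $C$; see [19].

A system is *optimizable* if for each initial state some input in $L^2(0,\infty)$ produces a state trajectory in $L^2(0,\infty)$. It is *estimatable* if its dual is optimizable. Stabilizability and detectability imply these properties. We say that a system has the property $\mathrm{OE}(\omega)$ if it is optimizable and estimatable after $A$ is replaced by $A-\omega I$.

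We use the following published results.

**(F1)** [20]. A matrix $K$ is an *admissible* feedback if $(I-K\mathbf G)^{-1}$ is bounded on some right half-plane. The closed-loop system is then well-posed, with transfer function $\mathbf G(I-K\mathbf G)^{-1}$. A matrix $K'$ is admissible for it if and only if $K+K'$ is admissible for the original system, and the two resulting systems coincide. Regularity is preserved. If $D=0$, the closed-loop state operator is $A+BKC_\Lambda$.

**(F2)** [22]. The growth bound of a system is less than $\omega$ if and only if the system has $\mathrm{OE}(\omega)$ and its transfer function extends to a bounded analytic function on $\mathbb C^+_\omega$. Admissible feedback preserves $\mathrm{OE}(\omega)$.

The positive feedback interconnection of two systems, with transfer functions $\mathbf G$ and $\mathbf K$, is a static feedback applied to their direct sum. Up to signs and constants, its four transfer functions are the blocks of
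$$\mathbf P(\mathbf G,\mathbf K)=\begin{bmatrix}I\\ \mathbf G\end{bmatrix}(I-\mathbf K\mathbf G)^{-1}\begin{bmatrix}I&-\mathbf K\end{bmatrix}.\tag{2.1}$$
By (F2), the interconnection has growth bound less than $\omega$ if and only if both systems have $\mathrm{OE}(\omega)$ and $\mathbf P(\mathbf G,\mathbf K)$ is bounded and analytic on $\mathbb C^+_\omega$. When this holds with $\omega=0$, the second system *stabilizes* the first.

**(F3)** [18]. If $\mathbf P(\mathbf G,\mathbf K)$ is bounded and analytic on $\mathbb C^+_\omega$, then $\mathbf G=\mathbf Y\mathbf X^{-1}$, where $\left[\begin{smallmatrix}\mathbf X\\ \mathbf Y\end{smallmatrix}\right]$ is bounded and analytic on $\mathbb C^+_\omega$ and has a bounded analytic left inverse.

The next two lemmas are versions of known facts, compare [5]. We prove them in the form needed here.

**Lemma 2.1.** *The interconnection of a system with state operator $A$ and a finite-dimensional system with zero feedthrough is well-posed. Its essential growth bound is $\omega_{\rm ess}(A)$.*

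*Proof.* The loop gain tends to zero as $\operatorname{Re}s\to\infty$, which gives well-posedness. The output of the finite-dimensional system depends boundedly in $H^1(0,t)$, hence compactly in $L^2(0,t)$, on the initial state of the interconnection. So the closed-loop semigroup differs from $\operatorname{diag}(\mathbb T_t,0)$ by a compact operator. $\square$

**Lemma 2.2.** *For a system with $\mathrm{OE}(\omega)$ the following are equivalent.*

1. *$\omega_{\rm ess}(A)<\omega$.*
2. *$\mathbf G$ extends meromorphically to a neighborhood of $\overline{\mathbb C^+_\omega}$ and is bounded on $\mathbb C^+_\omega$ outside a disc.*
3. *Some finite-dimensional controller with zero feedthrough gives a growth bound less than $\omega$.*

*The implication from 1 to 2 does not require $\mathrm{OE}(\omega)$.*

*Proof.* We may take $\omega=0$. Suppose that 1 holds. By [7, Theorem V.3.7], the state space splits into a finite-dimensional invariant subspace and an exponentially stable one. The system is therefore a parallel connection of a finite-dimensional system and an exponentially stable system, which gives 2.

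Suppose that 2 holds. Subtracting finitely many principal parts, write $\mathbf G=\mathbf G_u+\mathbf G_s$. Here $\mathbf G_u$ is strictly proper rational, and $\mathbf G_s$ is bounded and analytic on $\overline{\mathbb C^+}$. Let $\mathbf K_0$ be a strictly proper rational stabilizing controller for $\mathbf G_u$, and put $\mathbf Q=(I-\mathbf K_0\mathbf G_u)^{-1}\mathbf K_0$.

The function $\mathbf G_s(s)/(s+1)$ vanishes at infinity. Hence it is a uniform limit on $\overline{\mathbb C^+}$ of polynomials in $1/(s+1)$ without constant term. Since $(s+1)\mathbf Q(s)$ is bounded, there is a stable proper rational $\mathbf G_r$ with $\sup_{\mathbb C^+}\|\mathbf Q(\mathbf G_s-\mathbf G_r)\|<1$. It can be taken real if $\mathbf G$ is real. By the small gain theorem, $\mathbf P(\mathbf G-\mathbf G_r,\mathbf K_0)$ is bounded. For $\mathbf K=(I+\mathbf K_0\mathbf G_r)^{-1}\mathbf K_0$ we have
$$\mathbf P(\mathbf G,\mathbf K)=\begin{bmatrix}I&0\\ \mathbf G_r&I\end{bmatrix}\mathbf P(\mathbf G-\mathbf G_r,\mathbf K_0)\begin{bmatrix}I&0\\ -\mathbf G_r&I\end{bmatrix}.$$
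By (F2), a minimal realization of $\mathbf K$ satisfies 3.

Finally, 3 implies 1 by Lemma 2.1. $\square$

## 3. PDE with uncertain speed

Let $\Sigma$ be an RLS with generating operators $(A,B,C,0)$ and transfer function $\mathbf G$. Fix $\kappa\in\{0,1\}$. For $\theta>0$, let $\Sigma_\theta$ be the RLS
$$\dot z=\theta Az+\theta^\kappa Bv,\qquad r=C_\Lambda z.\tag{3.1}$$
Its transfer function is $\mathbf G_\theta(s)=\theta^{\kappa-1}\mathbf G(s/\theta)$. The case $\kappa=0$ is the perturbation in [15]. The case $\kappa=1$ is a change of time scale. For a boundary control system it changes the speed and keeps the boundary conditions.

Given a controller, $\omega_{\rm cl}(\theta)$ denotes the growth bound of its interconnection with $\Sigma_\theta$. We put $\omega_{\rm cl}(\theta)=+\infty$ if the interconnection is not well-posed.

We begin with three lemmas on analytic functions of two variables. The first is a half-plane analogue of classical tests for the absence of zeros in the bidisc, compare [16, Chapter 4].

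**Lemma 3.1.** *Let $f$ be analytic on $\mathbb C^+\times\mathbb C^+$ with $|f|\le1$. If $|f(\zeta,\zeta')|\ge c>0$ whenever $\operatorname{Re}\zeta=\operatorname{Re}\zeta'$, then $|f|\ge c$ everywhere.*

*Proof.* It suffices to treat $f(\cdot+\varepsilon,\cdot+\varepsilon)$ for each $\varepsilon>0$. So we may assume that $f$ is continuous up to the boundary. For $\lambda>0$ define
$$m(\lambda)=\inf\{|f(\zeta,\zeta')|\mid \operatorname{Re}\zeta'=\lambda\operatorname{Re}\zeta>0\}.$$
Cauchy's estimate $|\partial f/\partial\zeta'|\le1/\operatorname{Re}\zeta'$ gives $|m(\lambda)-m(\lambda')|\le|\log(\lambda/\lambda')|$.

Suppose that $m(\lambda)>0$. For each real $t$, the function $\zeta\mapsto1/f(\zeta,\lambda\zeta+it)$ is bounded and analytic on $\mathbb C^+$. Its modulus is at most $1/c$ on the imaginary axis, and hence on $\mathbb C^+$. Thus $m(\lambda)\ge c$.

The continuous function $m$ therefore omits $(0,c)$. Since $m(1)\ge c$, we get $m\ge c$. $\square$

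The next lemma is a local version. It places no restriction on the ratio of $\operatorname{Re}\zeta$ and $\operatorname{Re}\zeta'$, and this is where we use finite dimensionality. Let
$$\Omega=\{\zeta\in\mathbb C\mid 0<\operatorname{Re}\zeta<1,\ |\operatorname{Im}\zeta|<1\}.$$

**Lemma 3.2.** *For each $c\in(0,1]$ and $d\in\mathbb N$ there is an $\eta\in(0,1/2)$ with the following property. Let $\phi,\psi:\Omega\to\mathbb C^d$ be analytic with $\|\phi\|,\|\psi\|\le1$, and put $f(\zeta,\zeta')=\phi(\zeta)^\top\psi(\zeta')$. Suppose that*
$$|f(\zeta,\zeta')|\ge c\quad\text{whenever }\operatorname{Re}\zeta=\operatorname{Re}\zeta'.\tag{3.2}$$
*Then $|f(\zeta,\zeta')|\ge c/2$ whenever $\operatorname{Re}\zeta,\operatorname{Re}\zeta'\le\eta$ and $|\operatorname{Im}\zeta|,|\operatorname{Im}\zeta'|\le1/2$.*

*Proof.* *Step 1: comparable real parts.* For each $\Gamma\ge1$ there is an $\bar x\in(0,1/\Gamma)$, depending only on $c$ and $\Gamma$, such that for $0<x\le\bar x$,
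$$|f(\zeta,\zeta')|\ge c/2\quad\text{if }\operatorname{Re}\zeta,\operatorname{Re}\zeta'\in[x,\Gamma x]\text{ and }|\operatorname{Im}\zeta|,|\operatorname{Im}\zeta'|\le3/4.\tag{3.3}$$
Otherwise there are counterexamples $f_k,\zeta_k,\zeta_k'$ with $x_k\to0$. The functions
$$(\xi,\xi')\mapsto f_k(x_k\xi+i\operatorname{Im}\zeta_k,\ x_k\xi'+i\operatorname{Im}\zeta_k')$$
are bounded by 1, and their domains exhaust $\mathbb C^+\times\mathbb C^+$. A subsequence converges locally uniformly. The limit satisfies the hypothesis of Lemma 3.1, but has modulus at most $c/2$ at a point of $[1,\Gamma]^2$. This is a contradiction.

*Step 2: a minimum principle.* Fix a small $\varepsilon>0$. For $x\ge\varepsilon$ and $h>0$ define
$$\mathcal B(x,h)=\{\zeta\mid\varepsilon\le\operatorname{Re}\zeta\le x,\ |\operatorname{Im}\zeta|\le h\}.$$
Put $R=1+48/c$. Let $g$ be analytic near $\mathcal B(Rx,h)$. Suppose that $|g|\ge c/8$ on this rectangle and $|g|\ge b$ on its left edge, where $0<b\le1$. Then
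$$|g|\ge3b/4\quad\text{on }\mathcal B(x,h-Rx).\tag{3.4}$$
Indeed, let $\zeta$ lie in the smaller rectangle. The right half-disc with center $\varepsilon+i\operatorname{Im}\zeta$ and radius $(R-1)x$ lies in the larger one. The harmonic measure of its arc at $\zeta$ is at most $\frac4\pi\arctan\frac1{R-1}\le\frac2{R-1}$. Since $|1/g|$ is subharmonic,
$$\frac1{|g(\zeta)|}\le\frac1b+\frac8c\cdot\frac2{R-1}=\frac1b+\frac13\le\frac4{3b}.$$

*Step 3: doubling the rectangle.* There is an integer $n=n(c,d)$ with the following property. Any two points of a connected subset of the closed unit ball of $\mathbb C^d$ are joined by a chain $p_0,\dots,p_n$ in that subset with $\|p_{j+1}-p_j\|\le c/8$. Indeed, a finite chain exists by connectedness. In a shortest chain the points of even index are more than $c/8$ apart, so a volume count bounds its length. Repeating points makes the length exactly $n$.

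Put $\Gamma=2R^{n+1}$ and take $\bar x$ from Step 1. We claim that, for $\varepsilon\le x\le\bar x$ and $3\Gamma x<h\le3/4$,
$$|f|\ge c/2\text{ on }\mathcal B(x,h)^2\quad\Longrightarrow\quad|f|\ge c/2\text{ on }\mathcal B(2x,h-3\Gamma x)^2.\tag{3.5}$$

Assume the left side and fix $\zeta\in\mathcal B(x,h)$. Join $p_0=\phi(x)$ to $p_n=\phi(\zeta)$ by a chain in the connected set $\phi(\mathcal B(x,h))$. Put $g_j=p_j^\top\psi$. By assumption, $|g_j|\ge c/2$ on $\mathcal B(x,h)$ for every $j$. Define $x_j=\Gamma x/R^j$, $h_0=h$ and $h_{j+1}=h_j-x_j$. We show that
$$|g_j|\ge c/4\quad\text{on }\mathcal B(x_j,h_j),\qquad j=0,\dots,n.$$
For $j=0$ this follows from the assumption and (3.3). If it holds for $j$, then $|g_{j+1}|\ge c/8$ on $\mathcal B(x_j,h_j)$. Now (3.4) with $b=c/2$ gives it for $j+1$.

We have $x_n=2Rx$ and $h_n\ge h-2\Gamma x$. Put $\mathcal B'=\mathcal B(2Rx,h-2\Gamma x)$. We have proved that $|f|\ge c/4$ on $\mathcal B(x,h)\times\mathcal B'$. Exchanging $\phi$ and $\psi$ gives the same bound on $\mathcal B'\times\mathcal B(x,h)$. The remaining pairs in $\mathcal B'\times\mathcal B'$ are covered by (3.3). Hence $|f|\ge c/4$ on $\mathcal B'\times\mathcal B'$.

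Let $\mathcal B''=\mathcal B(2x,h-3\Gamma x)$. For $\zeta$ on the left edge of $\mathcal B'$, apply (3.4) to $f(\zeta,\cdot)$. By (3.2) we can take $b=c$, so $|f(\zeta,\cdot)|\ge3c/4$ on $\mathcal B''$. Next, for $\zeta'\in\mathcal B''$, apply (3.4) to $f(\cdot,\zeta')$ with $b=3c/4$. We get $|f|\ge9c/16$ on $\mathcal B''\times\mathcal B''$, which proves (3.5).

*Step 4: iteration.* Let $\eta=\min\{\bar x,1/(24\Gamma)\}$, which does not depend on $\varepsilon$, and take $\varepsilon\le\eta$. By (3.2), the left side of (3.5) holds for $x=\varepsilon$ and $h=3/4$. Apply (3.5) repeatedly until $x\in(\eta,2\eta]$. The total decrease of $h$ is at most $6\Gamma\eta\le1/4$. So $|f|\ge c/2$ on $\mathcal B(\eta,1/2)^2$. Letting $\varepsilon\to0$ completes the proof. $\square$

**Lemma 3.3.** *Let $\mathbf V$ and $\mathbf W$ be bounded analytic matrix functions on $\mathbb C^+_\beta$ with $\mathbf W\mathbf V$ square, and put $\Delta(s,s')=\det(\mathbf W(s')\mathbf V(s))$. Suppose that, for some $c,\delta_0>0$,*
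$$|\Delta(s,\theta s)|\ge c\quad\text{whenever }s,\theta s\in\mathbb C^+_\beta\text{ and }e^{-\delta_0}\le\theta\le e^{\delta_0}.$$
*Then for each $\omega>\beta$ there are $\epsilon,r_0>0$ such that*
$$|\Delta(s,s')|\ge c/2\quad\text{whenever }s,s'\in\mathbb C^+_\omega,\ |s|\ge r_0,\ |s'-s|\le\epsilon|s|.$$

*Proof.* Fix $\beta_1\in(\beta,\omega)$. Choose $0<\rho<\min\{1,\delta_0/2\}$ so small that $e^{\rho y}\beta_1\cos\rho x\in(\beta,\omega)$ for $|x|,|y|\le1$. By symmetry, consider $s\in\mathbb C^+_\omega$ with $\operatorname{Im}s\ge0$ and $|s|$ large. Choose $\tau>0$ with $|\beta_1+i\tau|=|s|$ and define $\sigma(\zeta)=(\beta_1+i\tau)e^{-i\rho\zeta}$. Then
$$\operatorname{Re}\sigma(x+iy)=e^{\rho y}(\beta_1\cos\rho x+\tau\sin\rho x).\tag{3.6}$$
Thus $\sigma(\Omega)\subset\mathbb C^+_\beta$. If two points of $\Omega$ have equal real parts, the ratio of their images lies in $[e^{-\delta_0},e^{\delta_0}]$.

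By the Cauchy–Binet formula, $\Delta$ is the bilinear product of the vectors of maximal minors of $\mathbf V$ and $\mathbf W$. After normalizing these vectors, Lemma 3.2 applies to $\Delta(\sigma(\zeta),\sigma(\zeta'))$, with $\eta$ independent of $\tau$.

Write $s=\sigma(x)$, where $\rho x=\arg(\beta_1+i\tau)-\arg s>0$. Suppose first that $x\le\eta/2$. If $\epsilon$ is small, then $s'=\sigma(\zeta')$ with $|\zeta'-x|\le\eta/2$. Since $\operatorname{Re}s'>\omega$, (3.6) forces $\operatorname{Re}\zeta'>0$. Lemma 3.2 now gives the claim.

If $x>\eta/2$, then $0\le\arg s\le\pi/2-\rho\eta/4$ for large $|s|$. Cauchy's estimate gives $|\Delta(s,s')-\Delta(s,s)|=O(\epsilon)$ uniformly in $s$, and the claim follows for small $\epsilon$. $\square$

We return to $\Sigma_\theta$. The next proposition says that, for generic $\theta$, the controller can be frozen at a single point $s'$ and still serve a whole band of high frequencies.

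**Proposition 3.4.** *Consider a well-posed controller whose transfer function $\mathbf K$ is bounded and analytic on $\mathbb C^+_\alpha$. There is a meagre set $\mathcal M\subset(0,\infty)$ such that the following holds for each $\theta\notin\mathcal M$ and each real $\omega>\omega_{\rm cl}(\theta)$. There are $\beta<\omega$, bounded analytic functions $\mathbf X,\mathbf Y$ on $\mathbb C^+_\beta$ with $\mathbf G_\theta=\mathbf Y\mathbf X^{-1}$, and constants $c,\epsilon,r_0>0$ such that*
$$|\det(\mathbf X(s)-\mathbf K(s')\mathbf Y(s))|\ge c\tag{3.7}$$
*whenever $s\in\mathbb C^+_\omega$, $|s|\ge r_0$, $\operatorname{Re}s'>\max\{\alpha,\omega\}$ and $|s'-s|\le\epsilon|s|$.*

*Proof.* Write $\mathbf P_\theta=\mathbf P(\mathbf G_\theta,\mathbf K)$. For $\beta\in\mathbb Q$ and $k\in\mathbb N$ let
$$\Theta_{\beta,k}=\{\theta>0\mid\omega_{\rm cl}(\theta)<\beta,\ \|\mathbf P_\theta\|\le k\text{ on }\mathbb C^+_\beta\}.$$
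Let $\mathcal M$ be the union of the boundaries of the closed sets $\overline{\Theta_{\beta,k}}$. It is meagre.

Let $\theta_0\notin\mathcal M$ and $\omega>\omega_{\rm cl}(\theta_0)$. Then $\theta_0\in\Theta_{\beta,k}$ for some $\beta<\omega$ and some $k$, and this set is dense in a neighborhood of $\theta_0$. Replacing $\Sigma$ by $\Sigma_{\theta_0}$, we may assume that $\theta_0=1$.

Take $\mathbf V=\left[\begin{smallmatrix}\mathbf X\\ \mathbf Y\end{smallmatrix}\right]$ on $\mathbb C^+_\beta$ from (F3), with left inverse $\mathbf V^\dagger$, and put $\mathbf W=\mathbf V^\dagger\mathbf P_1$. Then $\mathbf W$ is bounded and analytic. By (2.1),
$$\mathbf W\mathbf V=I,\qquad\mathbf W=\mathbf U\begin{bmatrix}I&-\mathbf K\end{bmatrix},\tag{3.8}$$
where $\mathbf U$ is the first block of $\mathbf W$.

Let $T_\theta=\operatorname{diag}(I,\theta^{\kappa-1}I)$. Since $T_\theta\mathbf V(s/\theta)=\left[\begin{smallmatrix}I\\ \mathbf G_\theta(s)\end{smallmatrix}\right]\mathbf X(s/\theta)$, formula (2.1) gives, for $\theta\in\Theta_{\beta,k}$,
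$$\mathbf P_\theta(s)=T_\theta\mathbf V(s/\theta)\,[\mathbf W(s)T_\theta\mathbf V(s/\theta)]^{-1}\,\mathbf W(s).$$
Using (3.8) we get
$$[\mathbf W(s)T_\theta\mathbf V(s/\theta)]^{-1}=\mathbf W(s/\theta)T_\theta^{-1}\mathbf P_\theta(s)\mathbf V(s).$$
This holds first on some right half-plane, and then by analytic continuation whenever $s,s/\theta\in\mathbb C^+_\beta$. The right side is bounded uniformly in $s$ and in $\theta\in\Theta_{\beta,k}$ near 1.

Since $T_\theta\to I$ as $\theta\to1$, the matrices $\mathbf W(s)\mathbf V(s/\theta)$ also have uniformly bounded inverses for $\theta\in\Theta_{\beta,k}$ near 1. Their determinants are thus bounded away from zero. By density and continuity, the same lower bound holds for all $\theta$ near 1. Lemma 3.3 applies, and (3.7) follows from (3.8) because $\det\mathbf U$ is bounded. $\square$

**Theorem 3.5.** *Consider a regular controller with feedthrough $D_c$. There is a meagre set $\mathcal M$ such that, for each $\theta\notin\mathcal M$ for which the loop is well-posed, $D_c$ is an admissible feedback for $\Sigma_\theta$ and*
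$$\omega_{\rm ess}(\theta A+\theta^\kappa BD_cC_\Lambda)\le\omega_{\rm cl}(\theta).$$

*Proof.* Take $\mathcal M$ from Proposition 3.4, and let $\theta\notin\mathcal M$ and $\omega>\omega_{\rm cl}(\theta)$. In (3.7) choose $s'=s+\epsilon|s|$. As $|s|\to\infty$ in $\mathbb C^+_\omega$, the point $s'$ tends to infinity in a sector $|\arg s'|\le\vartheta<\pi/2$. Hence $\mathbf K(s')\to D_c$, and
$$|\det(\mathbf X(s)-D_c\mathbf Y(s))|\ge c/2\quad\text{for all large }s\in\mathbb C^+_\omega.$$
So $(I-D_c\mathbf G_\theta)^{-1}=\mathbf X(\mathbf X-D_c\mathbf Y)^{-1}$ is bounded on some right half-plane, and $D_c$ is admissible.

The system obtained from $\Sigma_\theta$ by this feedback has transfer function $\mathbf Y(\mathbf X-D_c\mathbf Y)^{-1}$, which satisfies condition 2 of Lemma 2.2. It has $\mathrm{OE}(\omega)$ by (F2), since $\omega_{\rm cl}(\theta)<\omega$. Its essential growth bound is therefore less than $\omega$. Now let $\omega$ decrease to $\omega_{\rm cl}(\theta)$. $\square$

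Without regularity the controller need not have a feedthrough. The next theorem, which is not needed in Section 4, shows what takes its place. Call a controller *sectorial* if it is the parallel connection of a finite-dimensional system and an exponentially stable system whose transfer function is bounded and analytic on $\{|\arg(s+a)|<\pi/2+\gamma\}$ for some $a,\gamma>0$.

**Theorem 3.6.** *Some well-posed controller stabilizes $\Sigma_\theta$ for all $\theta$ near 1 if and only if some sectorial controller stabilizes $\Sigma$.*

*Proof.* After a change of time scale, the loop of $\Sigma_\theta$ with $\mathbf K(s)$ becomes the loop of $\Sigma$ with $\theta^{\kappa-1}\mathbf K(\theta s)$.

Suppose that a sectorial controller stabilizes $\Sigma$, and let $\mathbf S$ be the transfer function of its stable part. By Cauchy's estimate $s\mathbf S'(s)$ is bounded on $\mathbb C^+$. So $\theta^{\kappa-1}\mathbf S(\theta s)\to\mathbf S(s)$ uniformly on $\mathbb C^+$ as $\theta\to1$. The rescaled finite-dimensional part is a static feedback around integrators, and it depends continuously on $\theta$. The small gain theorem and (F2) give stability for $\theta$ near 1.

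Conversely, choose a stabilized speed outside $\mathcal M$. Rescaling preserves sectorial controllers, so we may assume that this speed is 1. Use Proposition 3.4 with $\omega=0$ and $\alpha>0$. For small $\gamma>0$ put
$$k_\pm(s)=\mathbf K(e^{\mp i\gamma}s+\alpha),\qquad q=k_+-k_-.$$
Cauchy's estimate gives $q=O(\gamma)$ uniformly on $|\arg s|\le\pi/4$. Define
$$q_\pm(s)=\frac1{2\pi i}\int_{\mathbb R\mp i\pi/4}q(e^t)\,\frac{e^{-(t-\log s)^2}}{t-\log s}\,dt.$$
The function $q_\pm$ is analytic for $-\pi/4<\pm\arg s<\pi$ and is uniformly $O(\gamma)$ for $0\le\pm\arg s<\pi$. By Cauchy's formula, $q_+-q_-=q$ for $|\arg s|<\pi/4$. Hence $k_+-q_+$ and $k_--q_-$ define one bounded analytic function $k$ on $|\arg s|<\pi/2+\gamma$. It is real on the real axis if $\mathbf K$ is.

Put $\mathbf S(s)=k(s+1)$. For $s\in\mathbb C^+$ with $\pm\operatorname{Im}s\ge0$ we have
$$\mathbf S(s)=\mathbf K(s')+O(\gamma),\qquad s'=e^{\mp i\gamma}(s+1)+\alpha.$$
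Here $\operatorname{Re}s'>\alpha$ and $|s'-s|\le\gamma|s|+1+\alpha$. For small $\gamma$, (3.7) gives $|\det(\mathbf X-\mathbf S\mathbf Y)|\ge c/2$ at all large $s\in\mathbb C^+$.

Thus $\tilde{\mathbf G}=\mathbf Y(\mathbf X-\mathbf S\mathbf Y)^{-1}$ satisfies condition 2 of Lemma 2.2. The proof of that lemma gives a strictly proper rational $\mathbf K_1$ with $\mathbf P(\tilde{\mathbf G},\mathbf K_1)$ bounded on $\mathbb C^+$. Conjugating by $\left[\begin{smallmatrix}I&\mathbf S\\0&I\end{smallmatrix}\right]$ shows that $\mathbf P(\mathbf G,\mathbf S+\mathbf K_1)$ is bounded.

Since $\mathbf S$ is bounded on $\mathbb C^+_{-1}$, it has an exponentially stable well-posed realization [17]. Its parallel connection with a minimal realization of $\mathbf K_1$ is optimizable and estimatable, and so is $\Sigma$. By (F2), this sectorial controller stabilizes $\Sigma$. $\square$

## 4. Coupled PDE-ODE systems

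Let $\Sigma$ and $\kappa$ be as in Section 3. Consider the system $\Sigma^\theta_{cs}$, with input $u$ and output $y$, given by
$$\begin{aligned}\dot w&=Ew+FC_\Lambda z+Ju,\\ \dot z&=\theta Az+\theta^\kappa B(Lw+Mu),\\ y&=Gw+HC_\Lambda z.\end{aligned}\tag{4.1}$$
Here $w$ is finite-dimensional and $E,F,J,L,M,G,H$ are matrices of compatible sizes. By (F1), $\Sigma^\theta_{cs}$ is an RLS. Only the speed of the PDE is perturbed.

The actuator cascade of [15] has $J=0$, $L=0$ and $M=I$. The sensor cascade has $F=0$, $G=0$ and $H=I$. We also allow coupling in both directions, or no ODE at all, and we make no stability assumption on $A$.

In this section $\omega_{\rm cl}(\theta)$ is the growth bound of the interconnection of $\Sigma^\theta_{cs}$ with a controller from $y$ to $u$. Define
$$\omega_*=\inf\{\omega_{\rm ess}(A+BMDHC_\Lambda)\mid D\text{ is a matrix and }MDH\text{ is admissible for }\Sigma\}.\tag{4.2}$$
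This is the best essential growth bound attainable by static output feedback. It does not involve the ODE.

**Proposition 4.1.**

1. *For every regular controller, $\omega_{\rm cl}(\theta)\ge\theta\omega_*$ for all $\theta$ outside a meagre set.*
2. *Suppose that $\Sigma^1_{cs}$ has $\mathrm{OE}(\omega)$, that $MDH$ is admissible for $\Sigma$, and that $\omega_{\rm ess}(A+BMDHC_\Lambda)<\omega$. Then a finite-dimensional controller with feedthrough $D$ achieves $\omega_{\rm cl}(1)<\omega$.*
3. *For every finite-dimensional controller, $\limsup_{\theta\to1}\omega_{\rm cl}(\theta)\le\omega_{\rm cl}(1)$.*

*Proof.* We regard the ODE as part of the controller. Given a regular controller with feedthrough $D_c$, connect it to
$$\dot w=Ew+Fr+Ju,\qquad y=Gw+Hr,\qquad v=Lw+Mu.$$
This system has no feedthrough from $u$ to $y$, so the connection is well-posed. The result is an RLS $\Sigma_e$ from $r$ to $v$ with feedthrough $MD_cH$, and it does not depend on $\theta$. By (F1), the loop of $\Sigma^\theta_{cs}$ with the controller is the loop of $\Sigma_\theta$ with $\Sigma_e$.

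*Part 1.* Apply Theorem 3.5 to $\Sigma_e$. With $D=\theta^{\kappa-1}D_c$ we have
$$\theta A+\theta^\kappa BMD_cHC_\Lambda=\theta(A+BMDHC_\Lambda),$$
and $MDH$ is admissible for $\Sigma$ if $MD_cH$ is admissible for $\Sigma_\theta$. The essential growth bound of this operator is at least $\theta\omega_*$.

*Part 2.* For the static controller $D$, the system $\Sigma_e$ is finite-dimensional with feedthrough $MDH$. Close the static loop $MDH$ first and then use Lemma 2.1. It follows that $D$ is admissible for $\Sigma^1_{cs}$ and yields a system with essential growth bound less than $\omega$. This system has $\mathrm{OE}(\omega)$ by (F2). Add to $D$ the controller supplied by Lemma 2.2.

*Part 3.* Now $\Sigma_e$ is given by matrices $(A_e,B_e,C_e,D_e)$. In the time variable $\theta t$, the closed loop is the direct sum of $\Sigma$ and finitely many integrators, under the static feedback
$$K_\theta=\begin{bmatrix}\theta^{\kappa-1}D_e&\theta^{\kappa-1}C_e\\ \theta^{-1}B_e&\theta^{-1}A_e\end{bmatrix}.$$
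Let $\omega>\omega_{\rm cl}(1)$. The system obtained with $K_1$ has a transfer function bounded on $\mathbb C^+_\omega$. For $\theta$ near 1, the additional feedback $K_\theta-K_1$ is small and preserves this boundedness. By (F1) and (F2), $\omega_{\rm cl}(\theta)<\theta\omega$. $\square$

**Theorem 4.2.** *For the coupled system (4.1) the following are equivalent.*

* *(a) Some regular controller stabilizes $\Sigma^\theta_{cs}$ for all $\theta$ in a neighborhood of 1.*
* *(b) Some finite-dimensional controller stabilizes $\Sigma^1_{cs}$.*
* *(c) $\Sigma^1_{cs}$ is optimizable and estimatable, and $\omega_*<0$.*

*Every controller in (b) satisfies (a). If $\omega_*\ge0$, then each regular controller stabilizes $\Sigma^\theta_{cs}$ for at most a meagre set of $\theta$.*

*Moreover, let $\omega_{\rm nom}$ be the infimum of $\omega_{\rm cl}(1)$ over all regular controllers. Then*
$$\inf_{\text{regular}}\ \lim_{\varepsilon\downarrow0}\ \sup_{|\theta-1|<\varepsilon}\omega_{\rm cl}(\theta)\;=\;\inf_{\text{finite-dimensional}}\omega_{\rm cl}(1)\;=\;\max\{\omega_*,\omega_{\rm nom}\}.\tag{4.3}$$

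*Proof.* Part 1 of Proposition 4.1 gives the claim for $\omega_*\ge0$. An interval is not meagre, so (a) implies $\omega_*<0$, and then (c) by (F2). Part 2 shows that (c) implies (b). Part 3 shows that every controller in (b) satisfies (a).

Denote the three quantities in (4.3) by $\omega_1,\omega_2,\omega_3$. Part 3 gives $\omega_1\le\omega_2$. If $\omega>\omega_3$, then $\Sigma^1_{cs}$ has $\mathrm{OE}(\omega)$ by (F2), and Part 2 gives $\omega_2<\omega$. Thus $\omega_2\le\omega_3$. Finally, $\omega_1\ge\omega_{\rm nom}$ because the supremum includes $\theta=1$, and $\omega_1\ge\omega_*$ by Part 1. $\square$

**Remark 4.3.** Statement (a) requires no uniformity in $\theta$ of the decay rate or the overshoot. When $\omega_*<0$, the rest of (c) is a finite-dimensional condition. After a suitable static feedback, $\Sigma^1_{cs}$ splits into an exponentially stable part and a finite-dimensional part, and one applies the Hautus tests to the latter. If $A$ is exponentially stable, as in [15, Theorem 3.7], then $D=0$ already shows that $\omega_*<0$.

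We next compute $\omega_*$ for hyperbolic systems. Let $\kappa=1$ and let $\Sigma$ be the system on $L^2((0,1);\mathbb R^N)$ given by
$$\partial_tz_j+\lambda_j\partial_xz_j=\sum_{k=1}^NS_{jk}(x)z_k,\qquad z_{\rm in}=R_0z_{\rm out}+v,\qquad r=z_{\rm out}.\tag{4.4}$$
The speeds $\lambda_j$ are nonzero constants. The matrix function $S$ is bounded and measurable, with $S_{jk}=0$ whenever $\lambda_j=\lambda_k$. The vectors $z_{\rm in}$ and $z_{\rm out}$ contain the values of the $z_j$ at their inflow and outflow endpoints.

Put $\tau_j=1/|\lambda_j|$ and $e^{-s\tau}=\operatorname{diag}(e^{-s\tau_j})$. The system (4.4) consists of delay lines, a static feedback and a bounded perturbation. It is an RLS whose transfer function tends to zero as $\operatorname{Re}s\to\infty$, so every static feedback is admissible.

For a matrix $R$ define
$$a(R)=\sup\{\operatorname{Re}s\mid\det(I-Re^{-s\tau})=0\},$$
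with $\sup\emptyset=-\infty$. Let $\rho_0(R)$ be the largest spectral radius of $RZ$ over diagonal unitary matrices $Z$. The Hale–Silkowski criterion states that $\rho_0(R)<1$ implies $a(R)<0$, and that the converse holds if the $\tau_j$ are rationally independent; see [10, Section 9.6] and [2, Chapter 3].

**Corollary 4.4.** *Let the PDE in (4.1) be (4.4).*

1. *We have $\omega_*=\inf_Da(R_0+MDH)$.*
2. *Let $S=0$. Some regular controller is stabilizing for all speed vectors near $(\lambda_1,\dots,\lambda_N)$ if and only if $\Sigma^1_{cs}$ is optimizable and estimatable and $\rho_0(R_0+MDH)<1$ for some $D$. The controller can then be taken finite-dimensional.*

*Proof.* *Part 1.* Static feedback replaces $R_0$ by $R=R_0+MDH$. First let $S=0$, and denote the semigroup by $\mathbb T$. The function $\det(I-Re^{-s\tau})$ is almost periodic on vertical strips and tends to 1 as $\operatorname{Re}s\to\infty$. Hence it is bounded away from zero on $\mathbb C^+_\omega$ for $\omega>a(R)$, and the growth bound is at most $a(R)$ by (F2). Almost periodicity also shows that each zero is accompanied by infinitely many zeros with nearly the same real part. These are eigenvalues, so the essential growth bound equals $a(R)$.

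It remains to show that $S$ changes the semigroup by compact operators. Extend functions by zero outside $(0,1)$. On a bounded time interval, $(\mathbb T_tz)_j(x)$ is a finite linear combination of terms $z_k(b+\lambda_k(x/\lambda_j-t))$ with constants $b$. So $(\mathbb T_{t-\sigma}S\mathbb T_\sigma z)_l(x)$ is a finite linear combination of terms
$$S_{ij}(\xi)\,z_k\big(b+\lambda_k(\xi/\lambda_j-\sigma)\big),\qquad\xi=b'+\lambda_i(x/\lambda_l-t+\sigma).$$
The argument of $z_k$ has slope $\lambda_k(\lambda_i/\lambda_j-1)$ in $\sigma$, which is nonzero unless $S_{ij}=0$. A change of variables shows that $\int_0^t\mathbb T_{t-\sigma}S\mathbb T_\sigma\,d\sigma$ has a bounded integral kernel, so it is compact. The later terms of the Dyson–Phillips series are strong integrals of bounded families of compact operators, and hence are compact too.

*Part 2.* Suppose that the controller exists. Then $\Sigma^1_{cs}$ is optimizable and estimatable. Choose a nearby speed vector with rationally independent $\tau_j$. Its multiples by $\theta$ near 1 are all stabilized. Theorem 4.2 and Part 1 give a $D$ with $a(R_0+MDH)<0$ for these $\tau_j$. Hence $\rho_0(R_0+MDH)<1$.

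Conversely, put $R=R_0+MDH$. Proposition 4.1 gives a finite-dimensional controller with feedthrough $D$ which is stabilizing at the nominal speeds. The loop consists of the delay lines $e^{-s\tau}$ and a finite-dimensional system with feedthrough $R$, which is optimizable and estimatable by (F2). Write its transfer function as $\mathbf X^{-1}\mathbf Y$, with stable left coprime rational factors and $\mathbf X(\infty)=I$. The loop is stable if and only if $\det(\mathbf X(s)-\mathbf Y(s)e^{-s\tau})$ is bounded away from zero on $\mathbb C^+$.

By the maximum principle for the spectral radius, $\rho_0(R)<1$ implies $\det(I-RZ)\ne0$ for all diagonal contractions $Z$. This gives the required bound for large $|s|$, uniformly in the $\tau_j$. On the remaining bounded set, the nominal bound persists under small changes of the $\tau_j$. $\square$

## 5. Illustrative examples

In these examples $\kappa=1$ and there is no ODE. Adding an ODE as in (4.1) does not change $\omega_*$.

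**Example 5.1.** Consider a string $\xi_{tt}=\xi_{xx}$, actuated at $x=1$ and observed at $x=0$. In the variables $z_1=\xi_t-\xi_x$ and $z_2=\xi_t+\xi_x$, which have speeds $1$ and $-1$, let
$$z_1(0,t)=\varrho z_2(0,t),\qquad z_2(1,t)=z_1(1,t)+u(t),\qquad y(t)=z_2(0,t),$$
where $\varrho\neq0$. The end $x=0$ is free for $\varrho=1$, fixed for $\varrho=-1$ and anti-damped for $|\varrho|>1$. Systems of this type are studied in [3], [9].

At the nominal speed, the regular controller $u(t)=-\varrho y(t-1)$ brings the loop to rest in finite time. So $\omega_{\rm nom}=-\infty$.

A static gain $D$ gives the transfer function $e^{-s}/(1-De^{-s}-\varrho e^{-2s})$. Its poles satisfy $\mu^2-D\mu-\varrho=0$ with $\mu=e^s$. The product of the two roots is $-\varrho$. Hence one root has modulus at least $|\varrho|^{1/2}$, even for complex $D$, and equality holds for $D=0$. Therefore
$$\omega_*=\tfrac12\log|\varrho|,$$
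which is the open-loop growth bound. By Proposition 4.1, each regular controller fails to improve on the open loop at all speeds outside a meagre set.

The same holds for every well-posed controller. Suppose that $\theta\notin\mathcal M$ and $\omega_{\rm cl}(\theta)<\omega<\theta\omega_*$. In Proposition 3.4 we may assume that $\epsilon\le1$. Take $s'=i\tau+\epsilon\tau/2$ with $\tau$ large, and put $D=\mathbf K(s')$. By (3.7), $\mathbf G_\theta(1-D\mathbf G_\theta)^{-1}$ has no pole in $\mathbb C^+_\omega$ within distance $\epsilon\tau/4$ of $i\tau$. But it has a $2\pi i\theta$-periodic row of poles with real part at least $\theta\omega_*$. This real part stays bounded as $\tau\to\infty$, since $D$ does, and we have a contradiction.

In particular, if $|\varrho|\ge1$, no well-posed controller stabilizes the string for an interval of speeds. So the loss of robustness observed in [3] cannot be avoided by choosing another well-posed linear time-invariant controller. If the sensor measures $z_1(1,t)$ instead, then $D=-1$ gives $\omega_*=-\infty$.

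**Example 5.2.** Consider the Schrödinger equation on $L^2(0,1)$,
$$z_t=-iz_{xx},\qquad z_x(0,t)=0,\qquad z_x(1,t)=iu(t),\qquad y(t)=z(0,t).$$
Observer-based designs for this placement of sensor and actuator are given in [12]. Expansion in the eigenfunctions $\cos n\pi x$ gives
$$\mathbf G(s)=\frac1s+\sum_{n\ge1}\frac{2(-1)^n}{s-in^2\pi^2}.$$
This function is bounded on $\mathbb C^+_1$ and tends to zero as $s\to+\infty$. Together with Ingham's inequalities, this shows that the system is an exactly controllable and exactly observable RLS.

As $n\to\infty$, we have $\mathbf G(in^2\pi^2+\sigma)-2(-1)^n/\sigma\to0$ locally uniformly in $\sigma$. By Rouché's theorem, a gain $D\ne0$ produces poles at $in^2\pi^2+2(-1)^nD+o(1)$. For $D=0$ there are poles at $in^2\pi^2$. By Lemma 2.2 the essential growth bound is at least $2|\operatorname{Re}D|$, so $\omega_*=0$. Hence each regular controller stabilizes this system for at most a meagre set of speeds.

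**Example 5.3.** Regularity of the controller cannot be dropped from Theorem 4.2. Over the complex field, let $U(s)=(s+2)^i$. Both $U$ and $1/U$ are bounded and analytic for $|\arg(s+2)|<\pi$. Connect an exponentially stable realization of $U$ in series with a unit delay line under the static feedback 2. This is an RLS with
$$\mathbf G(s)=\frac{U(s)e^{-s}}{1-2e^{-s}}.$$
An exponentially stable realization of $-2/U$ stabilizes it by (F2). Indeed, the loop is a static feedback around three exponentially stable systems, and the determinant of its return difference is 1. This controller is sectorial, so by Theorem 3.6 speed-robust stabilization is possible.

On the other hand, for any gain $D$ there are $\tau_k\in2\pi\mathbb N$ with $\tau_k\to\infty$ such that $DU(s+i\tau_k)$ tends locally uniformly to a constant $b\ge0$. The closed-loop poles are the zeros of $1-(2+DU(s))e^{-s}$, and they include points $\log(2+b)+i\tau_k+o(1)$. Thus $\omega_*\ge\log2$, and no finite-dimensional controller is stabilizing.

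## 6. Conclusions and future work

We have determined when a coupled PDE-ODE system with finitely many inputs and outputs can be stabilized exponentially by a regular controller, robustly to the perturbation $A\to A+\delta A$. This is possible exactly when an ODE controller stabilizes the nominal system. A regular controller containing a copy of the PDE can do much better at the nominal speed, as Example 5.1 shows. By (4.3), it offers no advantage in stabilizability or in the best decay rate once it must tolerate all sufficiently small speed errors. The limit is the number $\omega_*$, which depends only on the PDE and on the placement of the sensors and actuators.

Three questions remain. The exceptional set in Theorem 3.5 is meagre, and we have not shown that it has Lebesgue measure zero. The proof of Lemma 3.2 uses finite dimensionality, so infinite-dimensional input and output spaces are not covered. Finally, our results concern linear time-invariant controllers. When $\omega_*\ge0$, it would be useful to know how much time-varying or adaptive controllers can recover.

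## References

[1] J. Auriol and F. Di Meglio, Robust output feedback stabilization for two heterodirectional linear coupled hyperbolic PDEs, *Automatica* 115 (2020), 108896.

[2] G. Bastin and J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*, Birkhäuser, 2016.

[3] G. Bastin, J.-M. Coron and A. Hayat, Diffusion and robustness of boundary feedback stabilization of hyperbolic systems, *Math. Control Signals Systems* 35 (2023), 159–185.

[4] E. Cerpa and F. Labra, Effect of a fourth-order diffusion term on the robustness of the transfer function stability for hyperbolic systems, arXiv:2611.05845, 2026.

[5] R. F. Curtain and K. Glover, Robust stabilization of infinite dimensional systems by finite dimensional controllers, *Systems Control Lett.* 7 (1986), 41–47.

[6] R. Datko, J. Lagnese and M. P. Polis, An example on the effect of time delays in boundary feedback stabilization of wave equations, *SIAM J. Control Optim.* 24 (1986), 152–156.

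[7] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*, Springer, 2000.

[8] M. Fkirine and L. Paunonen, Dynamic stabilisation of boundary control systems, arXiv:2605.28189, 2026.

[9] B.-Z. Guo and C.-Z. Xu, The stabilization of a one-dimensional wave equation by boundary feedback with noncollocated observation, *IEEE Trans. Automat. Control* 52 (2007), 371–377.

[10] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[11] J. K. Hale and S. M. Verduyn Lunel, Strong stabilization of neutral functional differential equations, *IMA J. Math. Control Inform.* 19 (2002), 5–23.

[12] M. Krstic, B.-Z. Guo and A. Smyshlyaev, Boundary controllers and observers for the linearized Schrödinger equation, *SIAM J. Control Optim.* 49 (2011), 1479–1497.

[13] H. Logemann, R. Rebarber and G. Weiss, Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop, *SIAM J. Control Optim.* 34 (1996), 572–600.

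[14] W. Michiels, F. Bribiesca-Argomedo and J. Auriol, On hyperbolic PDEs, filtered feedback control laws, and fractal-like stability crossing curves, arXiv:2603.20877, 2026.

[15] V. Natarajan, Compensating PDE actuator and sensor dynamics using Sylvester equation, arXiv:2010.00615, 2020.

[16] W. Rudin, *Function Theory in Polydiscs*, Benjamin, 1969.

[17] D. Salamon, Realization theory in Hilbert space, *Math. Systems Theory* 21 (1989), 147–164.

[18] M. C. Smith, On stabilization and the existence of coprime factorizations, *IEEE Trans. Automat. Control* 34 (1989), 1005–1007.

[19] G. Weiss, Transfer functions of regular linear systems. Part I: Characterizations of regularity, *Trans. Amer. Math. Soc.* 342 (1994), 827–854.

[20] G. Weiss, Regular linear systems with feedback, *Math. Control Signals Systems* 7 (1994), 23–57.

[21] G. Weiss and R. F. Curtain, Dynamic stabilization of regular linear systems, *IEEE Trans. Automat. Control* 42 (1997), 4–21.

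[22] G. Weiss and R. Rebarber, Optimizability and estimatability for infinite-dimensional linear systems, *SIAM J. Control Optim.* 39 (2000), 1204–1232.
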